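# A Short Proof of the Sampling Complexity of Asynchronous Trace Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous trace estimation approximates the trace of a positive semi-definite matrix $A$ from matrix-vector products in which each entry is observed only with probability $p$. Kalantzis, Ubaru, Wu, Kollias, and Horesh used a sparse Hanson–Wright inequality to show that $O(\log(1/\delta)/(p\epsilon^2))$ sub-Gaussian samples give relative error $\epsilon$ with probability $1-\delta$. This paper proves their theorem from first principles in about a page, using the inequalities of Jensen, Cauchy–Schwarz, and Markov. The proof gives an explicit constant and allows arbitrary dependence among the rows observed in one product. We also give a short derivation of the variance of the estimator, which corrects the published formula.

## 1 Introduction

Log-determinants, triangle counts, and many other quantities in data analysis are traces of a symmetric matrix $A\in\mathbb R^{N\times N}$ that is available only through Matrix-Vector (MV) products. Such a trace is usually estimated by averaging $x^\top Ax$ over samples of a random vector $x$. On a distributed machine, some entries of $Ax$ may arrive late. The *asynchronous* estimator of Kalantzis et al. [8] replaces these entries by zero and rescales the average.

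The main guarantee for this estimator is [8, Theorem 2]. It says that observing a fraction $p$ of the rows costs only a factor $1/p$ in the classical bound on the number of samples. The proof in [8] stacks the samples into a block-diagonal quadratic form and bounds its diagonal and off-diagonal parts by adapting Zhou's proof of the sparse Hanson–Wright inequality [16].

**Contributions.** In this paper we show that no concentration inequality for quadratic forms is needed. Specifically:

- We prove [8, Theorem 2] for every sub-Gaussian distribution, both row-selection models, and the full range of $\epsilon$ and $\delta$ (Theorem 2). The complete argument is in Section A.3.
- We use only the probability that an individual row is observed. Independent row selection and subsets of random cardinality are therefore handled together. The inequality used in [8] does not extend to the second model (Remark 2).
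- We compute the variance by an orthogonal expansion (Theorem 1). The expressions in [8, Theorem 1] turn out to be upper bounds rather than identities, and we determine the gap exactly.

**Notation.** We write $[N]=\{1,\ldots,N\}$. The Euclidean, spectral, and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_2$, and $\|\cdot\|_F$. The diagonal part of $A$ is $\mathcal D(A)$. The $i$th entry of a vector $x$ is $x_i$, and its $k$th sample is $x^{(k)}$.

## 2 Related work

**Randomized trace estimators.** The synchronous estimator is due to Girard [5] and Hutchinson [7], and its $(\epsilon,\delta)$ analysis began with Avron and Toledo [2]. The closest predecessor of our proof is that of Roosta-Khorasani and Ascher [11, Theorem 1]. For fully observed Rademacher samples, they use the normalized eigenvalues as weights in Jensen's inequality and then apply the rank-one estimates of Achlioptas [1]. We borrow this reduction to rank one. Zajkowski [15] uses a similar reduction for general sub-Gaussian vectors, and Skorski [13] analyzes Hutchinson's estimator through moments and sub-gamma tails.

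**Partially observed quadratic forms.** Sparse Hanson–Wright inequalities for independent Bernoulli masks appear in [16, 10, 6]. Ghosh et al. [4] follow the technique of [16] in a study of triangle counting with incomplete MV products. Their second-moment identity [4, Eq. (3)] already implies the Rademacher case of our Theorem 1.

Another possible route is to condition on the observed rows and use the classical Hanson–Wright inequality [12]. The most elementary proof of that inequality known to us is Ziemann's [17]. It still treats the diagonal separately and replaces the coordinates by Gaussians one at a time. On this route one must also control the fluctuation of the conditional mean. Our proof has none of these steps.

**Scalar tools.** Moment bounds for sub-Gaussian variables and their products are textbook material, as is Bernstein's passage from moments to tails [3, 14]. Related estimates are used for covariance estimation with missing data [9]. We prove the versions we need. What this paper adds is the observation that, after the reduction to rank one, row selection contributes a factor $p$ to every moment of order at least two.

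## 3 Trace estimates from partially observed products

**Definition 1.** *A random subset $\mathcal T\subseteq[N]$ has* rate *$p\in(0,1]$ if $\mathbb P[i\in\mathcal T]=p$ for every $i$. Its* mask *is $D=\operatorname{diag}(\xi_1,\ldots,\xi_N)$, where $\xi_i$ is the indicator of $i\in\mathcal T$. Thus $\mathbb E[D]=pI$.*

This definition includes both models of [8]:

1. Each row is selected independently with probability $p$.
2. A cardinality $T$ with mean $\mu_T$ is drawn first, and $\mathcal T$ is uniform among the subsets of that size. Here $\mathbb P[i\in\mathcal T\mid T]=T/N$, so $p=\mu_T/N$.

Throughout, the vector $x\in\mathbb R^N$ is independent of $D$ and has independent entries of mean zero and variance one. We call $x$ *$\sigma$-sub-Gaussian* if

$$\mathbb E[e^{sx_i}]\le e^{\sigma^2s^2/2}\qquad\text{for all } s\in\mathbb R,\ i\in[N].\tag{1}$$

For centered variables, the other usual definitions agree with this one up to an absolute factor in the parameter [14, Proposition 2.5.2]. Gaussian and Rademacher vectors have $\sigma=1$.

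**Definition 2** ([8]). *Let $(x^{(k)},D_k)$, $k=1,\ldots,M$, be independent copies of $(x,D)$. The asynchronous estimator is*

$$\Gamma_M=\frac1M\sum_{k=1}^M Z_k,\qquad Z_k=(x^{(k)})^\top D_kAx^{(k)}.$$

We write $Z=x^\top DAx$ for a single sample.

## 4 Analysis of the asynchronous estimator

We start with the mean, which was computed in [8].

**Proposition 1.** *We have $\mathbb E[Z]=p\operatorname{Tr}(A)$, so $\Gamma_M/p$ is an unbiased estimator of $\operatorname{Tr}(A)$.*

The variance also depends on the probability $q$ that two given rows are both observed. In the first model $q=p^2$, and in the second $q=\mathbb E[T(T-1)]/(N(N-1))$.

**Theorem 1.** *Let $A$ be symmetric, let $N\ge2$, and let $\mathcal T$ have rate $p$. Suppose that $\mathbb P[i,j\in\mathcal T]=q$ for all $i\ne j$ and that $\mathbb E[x_i^4]=\nu<\infty$ for all $i$. Then*

$$\operatorname{Var}(Z)=(p+q)\|A\|_F^2+(q-p^2)\operatorname{Tr}(A)^2+\big((\nu-1)p-2q\big)\operatorname{Tr}(\mathcal D(A)^2).$$

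*Gaussian vectors have $\nu=3$, and Rademacher vectors have $\nu=1$.*

**Remark 1.** In our notation, the constants of [8, Theorem 1] are $K_1=q-p^2$, $K_2=p-q$, and $K_3=p+q$. Subtraction shows that both expressions given there exceed the true variance by

$$(p-q)\sum_{i\ne j}A_{ij}^2\ \ge\ 0.$$

The gap arises because the derivation in [8] treats $DA$ as symmetric. For example, take $A=\begin{pmatrix}2&1\\1&2\end{pmatrix}$, $T\equiv1$, and Rademacher $x$. Then $Z=2+x_1x_2$ has variance $1$, whereas the formula in [8] gives $2$.

### 4.1 Sampling complexity

We now state the main result, which is [8, Theorem 2] with an explicit constant and a weaker assumption on the observed rows.

**Theorem 2.** *Let $A$ be symmetric positive semi-definite, let $x$ be $\sigma$-sub-Gaussian, and let $\mathcal T$ have rate $p$. Let $\epsilon\in(0,1]$, $\delta\in(0,\frac12]$, and $C=120\sigma^4$. Then*

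$$\mathbb P\left[\left|\frac1p\Gamma_M-\operatorname{Tr}(A)\right|\le\epsilon\operatorname{Tr}(A)\right]\ge1-\delta\qquad\text{whenever}\qquad M>\frac{C\log(1/\delta)}{p\epsilon^2}.$$

*In particular, it suffices to take*

- *$M>C\log(1/\delta)/(p\epsilon^2)$ when the rows are selected independently with probability $p$, and*
- *$M>CN\log(1/\delta)/(\mu_T\epsilon^2)$ when $\mathcal T$ is uniform given its cardinality $T$, for any distribution of $T$ with mean $\mu_T>0$.*

The proof does not use Theorem 1. When $\operatorname{Tr}(A)=1$, the sample $Z$ is a convex combination of products $(x^\top Du)(x^\top u)$ with $\|u\|=1$. The mask enters our bound on the $m$th moment of such a product only through $\|Du\|^m$. Since $\|Du\|\le1$ and $\mathbb E\|Du\|^2=p$, this factor has mean at most $p$ for every $m\ge2$. Summing the exponential series then gives the theorem.

**Remark 2.** For independently selected rows, [8, Lemma A.5] bounds $\mathbb P[|Z-\mathbb EZ|\ge t]$ by

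$$2\exp\left(-c\min\left\{\frac{t^2}{p\|A\|_F^2},\frac t{\|A\|_2}\right\}\right).$$

The second model is then treated in [8] by substituting $p=\mu_T/N$. However, the displayed bound can fail in that model. Take $A=I$, Rademacher $x$, and $T$ uniform on $[N]$, so that $Z=T$. At $t=N/4$ the tail probability tends to $1/2$ as $N\to\infty$, while the bound tends to zero. Theorem 2 shows that the sampling complexity stated in [8] is nevertheless correct.

## 5 Conclusion

This paper derived the sampling complexity of asynchronous trace estimation from a single moment bound, in which the row selection enters only through its rate. It also corrected the variance formula for the estimator.

For independently selected rows, the sparse Hanson–Wright inequality gives sharper bounds than Theorem 2 when $\|A\|_F\ll\operatorname{Tr}(A)$. That refinement is not part of [8, Theorem 2], and our argument does not recover it. By Remark 2, any extension of it to dependent rows needs more information about $\mathcal T$ than its rate.

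# Supplementary material

## A Theoretical analysis

### A.1 Proof of Proposition 1

*Proof.* By independence, $\mathbb E[Z]=\sum_{i,j}\mathbb E[\xi_i]\,A_{ij}\,\mathbb E[x_ix_j]=p\operatorname{Tr}(A)$. □

### A.2 Proof of Theorem 1

*Proof.* Since $A$ is symmetric,

$$Z-\mathbb E[Z]=\sum_i(\xi_i-p)A_{ii}+\sum_i\xi_iA_{ii}(x_i^2-1)+\sum_{i<j}(\xi_i+\xi_j)A_{ij}x_ix_j.$$

The variables $1$, $x_i^2-1$ $(i\in[N])$, and $x_ix_j$ $(i<j)$ are pairwise orthogonal in $L^2$. They are independent of $D$ and have second moments $1$, $\nu-1$, and $1$, respectively. For $i\ne j$ we also have $\operatorname{Cov}(\xi_i,\xi_j)=q-p^2$ and $\mathbb E[(\xi_i+\xi_j)^2]=2(p+q)$. Writing $d=\operatorname{Tr}(\mathcal D(A)^2)$, we obtain

$$\operatorname{Var}(Z)=(p-p^2)d+(q-p^2)\big(\operatorname{Tr}(A)^2-d\big)+(\nu-1)pd+(p+q)\big(\|A\|_F^2-d\big).$$

Collecting the multiples of $d$ gives the result. □

### A.3 Proof of Theorem 2

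The case $A=0$ is trivial, so we rescale to $\operatorname{Tr}(A)=1$. Put $\kappa=e\sigma^2$.

**Lemma A.1.** *For every integer $m\ge2$, we have $\mathbb E|Z|^m\le p\,m!\,\kappa^m$.*

*Proof.* We first record the usual moment bound for a linear form. For $v\ne0$ and any integer $m\ge1$, the series of $\cosh$, the independence of the $x_i$, and (1) give

$$\frac{s^{2m}}{(2m)!}\,\mathbb E\big[(x^\top v)^{2m}\big]\le\mathbb E\big[\cosh(s\,x^\top v)\big]\le e^{\sigma^2s^2\|v\|^2/2}.$$

Taking $s^2=2m/(\sigma^2\|v\|^2)$ and using $(2m)!\le m!\,(2m)^m$, we get

$$\mathbb E\big[(x^\top v)^{2m}\big]\le m!\,\kappa^m\|v\|^{2m},\tag{2}$$

which also holds for $v=0$.

Now let $m\ge2$, and write $A=\sum_j\lambda_ju_ju_j^\top$ with $\|u_j\|=1$, $\lambda_j\ge0$, and $\sum_j\lambda_j=1$. Then $Z=\sum_j\lambda_j(x^\top Du_j)(x^\top u_j)$, and

$$\mathbb E|Z|^m\ \le\ \sum_j\lambda_j\,\mathbb E\big[|x^\top Du_j|^m\,|x^\top u_j|^m\big]\ \le\ m!\,\kappa^m\sum_j\lambda_j\,\mathbb E\|Du_j\|^m\ \le\ p\,m!\,\kappa^m.$$

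The first inequality is Jensen's. The second follows from Cauchy–Schwarz and (2), applied conditionally on $D$. The third holds because $\|Du_j\|\le1$, so that $\mathbb E\|Du_j\|^m\le\mathbb E\|Du_j\|^2=u_j^\top\mathbb E[D]u_j=p$. □

*Proof of Theorem 2.* Let $|t|\le1/(2\kappa)$. By Lemma A.1, the series for $e^{tZ}$ may be integrated term by term. Since $\mathbb E[Z]=p$,

$$\mathbb E[e^{tZ}]\le1+pt+p\sum_{m\ge2}(\kappa|t|)^m\le\exp\big(pt+2p\kappa^2t^2\big).$$

Choose $t=\epsilon/(4\kappa^2)$. This is at most $1/(2\kappa)$, because $\epsilon\le1$ and (2) with $m=1$ gives $\kappa\ge1$. The samples are independent, so Markov's inequality applied to $\exp\big(\pm t\sum_k(Z_k-p)\big)$ yields

$$\mathbb P\left[\left|\frac1p\Gamma_M-1\right|>\epsilon\right]\le2\exp\big(pM(2\kappa^2t^2-\epsilon t)\big)=2\exp\left(-\frac{pM\epsilon^2}{8\kappa^2}\right).$$

Finally, $16\kappa^2=16e^2\sigma^4<C$. For $M>C\log(1/\delta)/(p\epsilon^2)$, the right-hand side is therefore at most $2\delta^2\le\delta$. The two particular cases follow because the two models have rates $p$ and $\mu_T/N$. □
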